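# A Sharp Threshold in the Number of Layers for Community Extraction in Multilayer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilayer Extraction searches a network for a set of vertices and a set of layers with a large modularity score. The known guarantee for this score covers dense two-block models with a fixed number of layers, and allows $n^{\varepsilon}\log n$ of the $n$ vertices to be misclassified. We determine, with the exact constant, how many uninformative layers the score tolerates. Below this threshold the optimizer recovers the planted vertex-layer set, and we find its exact error exponent. Above it, the overlap with the planted set tends to zero. The results allow sparse layers, weak signals, any fixed number of blocks and overlapping communities. In the dense two-block model we also prove that the greedy extraction algorithm is exact on both sides of the threshold.

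## 1. Introduction

A multilayer network consists of $m$ graphs on a common vertex set $[n]$. A community may be visible in only a few of these graphs, so that its layers must be estimated along with its vertices. Wilson, Palowitch, Bhamidi and Nobel (2017) proposed to do this by maximizing a score $H(B,L)$ over vertex sets $B$ and layer sets $L$.

Their main theorem concerns a two-block model in which $m$ and the edge probabilities are fixed. For a fixed set of assortative layers, it shows that the maximizer makes $O(n^\varepsilon\log n)$ errors, outside an event of probability $\exp\{-\Omega(n^\varepsilon(\log n)^{2-\varepsilon})\}$. A companion theorem treats the joint optimizer. Growing $m$, additional communities, overlap and the behavior of the algorithm were left open. This paper makes three contributions.

1. We locate the point at which the joint optimizer breaks down. Let $H_*$ be the largest population score, and let the uninformative layers be Erdős–Rényi graphs of density $p$. Outside an extremely sparse regime, which we also treat, the critical number of layers is
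$$m_c=\frac{n^2H_*}{\max\{p(1-p)^2,\;p^2/2\}}. \tag{1}$$
As $m$ crosses $m_c$, the limiting overlap with the planted set drops from one to zero.

2. Below the threshold, and also for a fixed layer set, we show that the number of misclassified vertices is $ne^{-(1+o(1))J}$ for an explicit $J$. In the model of Wilson et al. there are no errors at all, except with probability exponentially small in $n$. For $K$ blocks, positive semidefiniteness replaces their determinant condition.

3. In the dense two-block model, we prove that their greedy algorithm returns a planted vertex-layer set exactly. This holds for any polynomial number of layers, including when the global optimizer fails.

### 1.1 Related Work

For a single layer, Bickel and Chen (2009) and Zhao, Levina and Zhu (2011, 2012) proved exact recovery by maximizers of modularity and extraction criteria when the degree grows faster than $\log n$; see also Bickel et al. (2015). Abbe, Bandeira and Hall (2016) found the exact recovery threshold, and Zhang and Zhou (2016) found the minimax error exponent. Our comparison of an estimator with one oracle statistic per vertex follows the approach of the last two papers.

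For multilayer block models, Paul and Chen (2016) and Chen, Liu and Ma (2022) obtained minimax rates. Lyu, Li and Xia (2023) studied optimal clustering of layers, and Lei, Zhang and Zhu (2024) studied statistical and computational thresholds. Those papers concern other estimators and do not describe the maximizer of $H$. For that maximizer, the main difficulty is that each vertex set, however small, selects its own layers. To our knowledge the resulting threshold (1) is new.

Local search for single-layer modularity is studied by Cohen-Addad et al. (2020), and obstacles to it by Bhamidi et al. (2026).

### 1.2 Overview of the Paper

Section 2 recalls the score. Section 3 states the consistency results, and Section 4 proves them. Section 5 treats the algorithm, and Section 6 lists remaining questions. The appendices contain supporting estimates.

## 2. Scoring a Vertex-Layer Set

Let $A_\ell$ be the adjacency matrix of layer $\ell$, and put $d_\ell=A_\ell\mathbf 1$ and $D_\ell=\mathbf 1^Td_\ell$. Let $N_\ell$ be the matrix $A_\ell-d_\ell d_\ell^T/D_\ell$ with its diagonal set to zero, where $0/0=0$.

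A *pair* $(B,L)$ consists of $B\subseteq[n]$ with $|B|\ge2$ and a nonempty $L\subseteq[m]$. We always write $z$ for the indicator vector of $B$, and we set $W_\ell(B)=z^TN_\ell z$. The score of Wilson et al. is
$$H(B,L)=\frac1{|L|}\Big(\sum_{\ell\in L}Q_\ell(B)_+\Big)^2,\qquad Q_\ell(B)=\frac{W_\ell(B)}{2n\binom{|B|}2^{1/2}} .$$

The *joint problem* is to maximize $H$ over all pairs. The *fixed-layer problem* is to maximize $H(\cdot,[m])$; any fixed layer set reduces to this by discarding the other layers. We treat both through
$$G(B,L)=\frac{\sum_{\ell\in L}W_\ell(B)}{|L|^{\beta}\sqrt{|B|(|B|-1)}},$$
with $\beta=1/2$ in the joint problem and $\beta=0$ in the fixed-layer problem. Suppose that $\max G>0$. For $\beta=1/2$, the maximizers of $G$ and $H$ coincide, and $H=G^2/(2n^2)$ at them. For $\beta=0$, the maximizers of $H(\cdot,[m])$ are the vertex sets of the maximizers of $G$.

## 3. Consistency Analysis

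### 3.1 The Model

Edges are independent, and $\{u,v\}$ appears in layer $\ell$ with probability $P_\ell(u,v)$. The symmetric $n\times n$ matrices $P_1,\dots,P_s$ are arbitrary. The other $m-s$ layers are *noise layers*, with $P_\ell\equiv p$. This ordering is unknown to the estimator. In the fixed-layer problem we take $m=s$. The matrices $P_\ell$ have diagonal entries, although the graphs have no loops.

For a vector $b$, define
$$\alpha_\ell(b)=\frac{\mathbf 1^TP_\ell b}{\mathbf 1^TP_\ell\mathbf 1},\qquad \tilde b=b-\alpha_\ell(b)\mathbf 1,\qquad M_\ell=P_\ell-\frac{P_\ell\mathbf 1\mathbf 1^TP_\ell}{\mathbf 1^TP_\ell\mathbf 1}.$$
We suppress the dependence of $\tilde b$ on $\ell$. Note that $M_\ell b=P_\ell\tilde b$ and $\mathbf 1^TP_\ell\tilde b=0$, and that $M_\ell=0$ in a noise layer.

All parameters may depend on $n$, except for a small constant $c>0$. Given a density scale $\rho\le1$ and a signal scale $\mu$, put
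$$\lambda=\mu/\rho,\qquad \Lambda=\mu^2ns/\rho,\qquad \Gamma=\mu^2n^2/\rho,\qquad \Theta=\mu^2n^2s .$$
Thus $\Lambda$ is the signal-to-noise ratio of a vertex, and $\Gamma$ is that of a layer. We assume throughout:

- **(A1)** $c\rho\le P_\ell(u,v)\le(1-c)\rho$ and $|M_\ell(u,v)|\le\mu\le\rho/c$ for all $\ell,u,v$, and $m\le n^{1/c}$.
- **(A2)** $\Lambda\to\infty$ and $\Gamma/\log n\to\infty$.

When $\mu\asymp\rho$, (A2) says that the total degree in the first $s$ layers diverges and that each layer has $\gg\log n$ edges. We abbreviate "with probability tending to one" by *whp*.

The population version of $G$, its maximum and its scale are
$$h(B,L)=\frac{\sum_{\ell\in L}z^TM_\ell z}{|L|^\beta|B|},\qquad h_*=\max h,\qquad h_0=\mu ns^{1-\beta}.$$
In the joint problem, $H_*=h_*^2/(2n^2)$.

**Definition 1.** For a pair $(B_*,L_*)$ with indicator $z_*$, let
$$w_\ell=z_*^TM_\ell z_*,\qquad w=\sum_{\ell\in L_*}w_\ell,\qquad t_u=\sum_{\ell\in L_*}(M_\ell z_*)_u,\qquad \theta=\frac{w}{2|B_*|}.$$
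Let $\sigma_u$ be $1$ on $B_*$ and $-1$ elsewhere, and define $\sigma'_\ell$ likewise from $L_*$. The pair is *stable* if $|L_*|\ge cs$ and, for all $u$ and $\ell$,
$$\sigma_u(t_u-\theta)\ge c\mu ns,\qquad \sigma'_\ell\big(w_\ell-\beta w/|L_*|\big)\ge c\mu n^2 .$$

For a stable pair, averaging the second inequality over $L_*$ gives $w>0$. Hence $w_\ell\ge c\mu n^2$ on $L_*$, and so $L_*\subseteq[s]$. Since $M_\ell\mathbf 1=0$, both $B_*$ and its complement have at least $\sqrt c\,n$ vertices. It also follows that $h_0\lesssim h_*\le h_0$.

**Definition 2.** A pair $(B,L)$ is *$\eta$-close* to $(B_*,L_*)$ if $|B\triangle B_*|\le\eta n$ and $|L\triangle L_*|\le\eta s$. A family $\mathcal F$ of boundedly many stable pairs is *dominant* if for each $\eta>0$ there is $\delta>0$ such that, for large $n$, every pair with $h\ge h_*-\delta h_0$ is $\eta$-close to a member of $\mathcal F$.

Section 3.3 verifies this deterministic condition for block models. The *exponent* $J$ of a stable pair is defined by
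$$T_u=\sum_{\ell\in L_*}(A_\ell\tilde z_*)_u,\qquad Y_u=\frac{\sigma_u(T_u-\theta)}{\mu ns},\qquad e^{-J}=\frac1n\sum_u\inf_{\tau\ge0}\mathbb Ee^{-\tau Y_u}.$$
Each $T_u$ is a weighted sum of independent Bernoulli variables, so $J$ is explicit. Lemma 7 shows that $J\asymp\Lambda$.

### 3.2 Consistency of the Score

For fixed $\varepsilon\in(0,1)$, the error bounds take the form
$$\big\lfloor ne^{-(1+\varepsilon)J}\big\rfloor\le|B\triangle B_*|\le ne^{-(1-\varepsilon)J}, \tag{2}$$
$$|L\triangle L_*|/s\le\varepsilon\,|B\triangle B_*|/n. \tag{3}$$

**Theorem 3.** *In the fixed-layer problem, let $\mathcal F$ be dominant. Whp every maximizer satisfies (2) for some member of $\mathcal F$.*

*Suppose also that $s$ is bounded and $\Lambda/\log n\to\infty$. Then the probability that a maximizer is not the vertex set of a member of $\mathcal F$ is at most $\exp\{-(1-o(1))\min_{\mathcal F}J\}$. If $\mathcal F$ has one member, this probability equals $e^{-(1+o(1))J}$.*

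#### 3.2.1 The joint optimizer

Our main result involves the largest number of layers that share an edge. Put
$$X=\max_{u\ne v}\sum_{\ell=1}^mA_\ell(u,v),\qquad \chi=\max\{(1-p)^2,\;p/2\}\in[1/4,1].$$

**Theorem 4.** *In the joint problem, let $\mathcal F$ be dominant and let $\Theta\to\infty$.*

*(a) If $\chi X\le(1-c)n^2H_*$ whp, then whp every joint optimizer satisfies (2) and (3) for some member of $\mathcal F$.*

*(b) If $\chi X\ge(1+c)n^2H_*$ whp, then for every joint optimizer $(\widehat B,\widehat L)$ and every $(B_*,L_*)\in\mathcal F$,*
$$\frac{|(\widehat B\times\widehat L)\cap(B_*\times L_*)|}{|(\widehat B\times\widehat L)\cup(B_*\times L_*)|}\to0\quad\text{in probability}.$$

Since $\Theta=\Lambda n\rho$, the condition $\Theta\to\infty$ is automatic unless the degree in a single layer tends to zero. We always have $n^2H_*\asymp\Theta$. If $\Theta/\log n\to\infty$, then Bernstein's inequality and $s\rho=\Theta/\Gamma$ give $X=(1+o(1))mp+o(\Theta)$ whp. In that case (a) applies when $\limsup m/m_c<1$, and (b) applies when $\liminf m/m_c>1$.

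### 3.3 Block Models

In this section, stability holds after decreasing $c$ if necessary.

First take two blocks $C_1,C_2$ with proportions $c\le\pi_1\le\pi_2$, and let layer $\ell\le s$ have the $2\times2$ probability matrix $\Pi_\ell$. The determinant identity used by Wilson et al. gives
$$M_\ell=\gamma_\ell\,\varphi\varphi^T,\qquad \gamma_\ell=\frac{\det\Pi_\ell}{\pi^T\Pi_\ell\pi},\qquad \varphi=\mathbf 1_{C_1}-\pi_1\mathbf 1 .$$

**Proposition 5.** *Suppose $(\beta+c)\mu\le\gamma_\ell\le\mu$ for $\ell\le s$. Then $\{(C_1,[s]),(C_2,[s])\}$ is dominant, and its first member alone is dominant if $\pi_2-\pi_1\ge c$. In the joint problem, $H_*=\pi_1^2\pi_2^4(\sum_\ell\gamma_\ell)^2/(2s)$.*

Next take $K$ blocks with positive limiting proportions $\pi_a$. Split $[s]$ into groups $L_1,\dots,L_r$ with $|L_i|/s\to\tau_i>0$, where $K$ and $r$ are fixed. Layers in $L_i$ have block matrix $\rho\Pi_i$, where $\Pi_i$ is fixed and has entries in $(0,1)$. Here $\mu\asymp\rho$.

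**Proposition 6.** *Suppose every $\Pi_i$ is positive semidefinite and one has rank at least two. In the joint problem, each maximizer of the limiting population score is a union of blocks paired with a union of groups. These maximizers form a dominant family.*

*In particular, let $B_1,\dots,B_r$ be unions of blocks with limiting proportion $b<1/2$, whose pairwise intersections have limiting proportion $b^2$. Suppose that layers in $L_i$ have one edge probability inside $B_i$ and a smaller one on all other vertex pairs. Let $\gamma_i$ be the coefficient of this two-block model. Then the maximizers are the pairs $(B_i,L_i)$ for which the limit of $\tau_i\gamma_i^2/\rho^2$ is largest.*

### 3.4 Discussion of Theoretical Results

Under the hypotheses of Theorem 2 of Wilson et al., Proposition 5 applies with $\beta=0$ and $J\asymp n$. Theorem 3 therefore replaces their $n^\varepsilon\log n$ errors by zero errors, with failure probability $e^{-\Omega(n)}$. With a fixed number of informative layers, Theorem 4 extends joint consistency from bounded $m$ to $m$ of order $n^2$, and shows that it cannot be extended further.

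By (2), the transition to exact recovery occurs at $J\sim\log n$. This is the threshold of the score, which can differ from the information-theoretic one. For example, take one layer with equal blocks and probabilities $a\log n/n>b\log n/n$. With $r=(a-b)/4$, the definition of $J$ gives
$$\frac J{\log n}\to\frac{a+b}2-\sqrt{r^2+ab}+r\log\frac{r+\sqrt{r^2+ab}}a .$$
At $(a,b)=(9,1)$ the score misclassifies about $n^{0.55}$ vertices, although exact recovery is possible there (Abbe et al., 2016).

Layer selection depends on $\gamma_\ell$, and not on the determinant alone. Take equal blocks and two layers with within-block and between-block probabilities $(0.3,0.1)$ and $(0.825,0.775)$. Both determinants are $0.08$, while $\gamma_1=0.4$ and $\gamma_2=0.1$. Since $0.5/\sqrt2<0.4$, the optimizer whp selects only the first layer. The equal-determinant hypothesis in Theorem 3(b) of Wilson et al. therefore needs to be replaced by a condition on $\gamma_\ell$, such as that of Proposition 5.

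## 4. Proofs

### 4.1 Sketch of the Proofs

The argument has three parts.

1. Near a stable pair, local optimality ties the error to the number of vertices with $Y_u$ near or below zero (Lemma 10).
2. A pair with few layers cannot score noticeably more than its population value (Lemma 11).
3. A pair with many layers can profit from noise, but only up to $H\approx\chi X/n^2$ (Lemma 11). This value is attained by two vertices when $p\le1/2$, and by the whole vertex set when $p\ge1/2$.

Constants $C,C_0,C_1,\dots$ depend only on $c$. The number $\eta>0$ is fixed and small, and constants hidden in $\gtrsim$ may depend on it. All statements are for large $n$.

### 4.2 Supporting Lemmas

Fix a stable pair $(B_*,L_*)$, and put $J_u=-\log\inf_{\tau\ge0}\mathbb Ee^{-\tau Y_u}$. The next two lemmas are proved in Appendix A.

**Lemma 7.** *Uniformly in $u$, we have $\Lambda/C\le J_u\le C\Lambda$ and*
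$$\mathbb E(\eta-Y_u)_+\le e^{-J_u+C\eta\Lambda},\qquad \mathbb P(Y_u\le-\eta)\ge e^{-J_u-C\eta\Lambda}.$$

Fix $C_0$ with $2J\le C_0\Lambda$. Call an event *likely* if it holds whp and, when $m\le1/c$, fails with probability $O(e^{-C_0\Lambda})$.

Let $Z_\ell=A_\ell-P_\ell$ and $d_{\max}=\max_{\ell,u}d_\ell(u)$. Let $\mathcal V_k$ be the set of vectors in $\{-1,0,1\}^n$ with at most $k$ nonzero entries. For $f,g\in\mathcal V_k$, put
$$\xi_\ell=\max\big\{|a^TZ_\ell b|:\ a,b\in\{f,g,z_*,\mathbf 1\}\big\}.$$

**Lemma 8.** *It is likely that the following hold for all $0\le k\le n$, $f,g\in\mathcal V_k$ and $R\subseteq[m]$:*

*(i) $d_{\max}\le C(1+n\rho^{3/4})=o(\mu n^2)$;*

*(ii) $\sum_{\ell\in R}\xi_\ell\le\eta\mu n(n|R|+sk)$;*

*(iii) $|\sum_{\ell\in L_*}f^TZ_\ell g|\le\eta\mu nsk$;*

*(iv) $\sum_{\ell\in L_*}\sum_u|f_u|d_\ell(u)\le C\rho nsk$, provided $k\ge ne^{-C_0\Lambda}$.*

We record some consequences. Part (ii) with $k=0$ gives $|D_\ell-\mathbf 1^TP_\ell\mathbf 1|\le\eta\mu n^2$, so $D_\ell\ge c\rho n^2/2$. Since $A_\ell-d_\ell d_\ell^T/D_\ell$ annihilates $\mathbf 1$,
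$$N_\ell b=A_\ell\tilde b-\frac{\mathbf 1^TZ_\ell\tilde b}{D_\ell}\,d_\ell+\frac{\operatorname{diag}(d_\ell)^2\,b}{D_\ell}. \tag{4}$$
It follows that
$$|a^T(N_\ell-M_\ell)b|\le4\xi_\ell+d_{\max}\qquad\text{for }a,b\in\{f,g,z_*\}. \tag{5}$$
Taking $k=n$ and $g=z$ gives, for every pair $(B,L)$ and every $f\in\mathcal V_n$,
$$\sum_{\ell\in L}|f^T(N_\ell-M_\ell)z|\le C\eta\mu n^2(|L|+s). \tag{6}$$

**Definition 9.** For a pair $(B,L)$, put $W=\sum_{\ell\in L}W_\ell(B)$ and $F=\sum_{\ell\in L}N_\ell z$. The pair is *$\eta$-stationary* if
$$F_u\ge\frac W{2|B|}-\eta\mu ns\quad(u\in B),\qquad F_u\le\frac W{2(|B|-1)}+\eta\mu ns\quad(u\notin B),$$
$$W_\ell(B)\ge\beta W/|L|\quad(\ell\in L),\qquad W_\ell(B)\le\beta W/|L|\quad(\ell\notin L).$$

Adding or removing $u$ changes $W$ by $\pm2F_u$. Hence a pair with $G>0$ that cannot be improved by changing one vertex or one layer is $0$-stationary. This uses only $(1+x)^a\le1+ax$ for $0\le a\le1$.

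**Lemma 10.** *Fix $\varepsilon\in(0,1)$ and a sufficiently small $\eta$. Let $\mathcal S$ be the set of $\eta$-stationary pairs that are $\eta$-close to $(B_*,L_*)$. Whp all members of $\mathcal S$ satisfy (2) and (3). If $m\le1/c$ and $\Lambda/\log n\to\infty$, then*
$$\mathbb P(\text{some member of $\mathcal S$ has }B\ne B_*)\le e^{-(1-\varepsilon)J},$$
$$\mathbb P(\text{no member of $\mathcal S$ has }B=B_*)\ge e^{-(1+\varepsilon)J}.$$

*Proof.* Work on the event of Lemma 8. For $(B,L)\in\mathcal S$, put $g=z-z_*$, $k=|B\triangle B_*|$ and $R=L\triangle L_*$.

*Step 1: layers.* By (5) and the bound $|z^TM_\ell z-w_\ell|\le2\mu nk$,
$$|W_\ell(B)-w_\ell|\le C\eta\mu n^2+16\xi_\ell .$$
Summing over $L$ and using (ii) gives $|W-w|\le C\eta\mu n^2s$. So the vertex thresholds in Definition 9 are within $C\eta\mu ns$ of $\theta$, and the layer threshold is within $C\eta\mu n^2$ of $\beta w/|L_*|$.

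For $\ell\in R$, stability and stationarity now force $16\xi_\ell\ge(c-C\eta)\mu n^2$. Summing over $R$ and using (ii) gives
$$|R|\le C\eta sk/n. \tag{7}$$
This proves (3).

*Step 2: linearization.* Let $k'$ be an integer with $\max\{k,1,ne^{-C_0\Lambda}\}\le k'\le\eta n$. We claim that
$$|f^T(F-T)|\le C\eta\mu nsk'\qquad\text{for all }f\in\mathcal V_{k'}. \tag{8}$$
By (5), a layer in $R$ contributes at most $\mu nk'+8\xi_\ell+2d_{\max}$. By (7), (i) and (ii), these contributions sum to at most $C\eta\mu nsk'$.

For $\ell\in L_*$, identity (4) gives
$$f^T(N_\ell z-A_\ell\tilde z_*)=f^TM_\ell g+f^TZ_\ell g-\alpha_\ell(g)f^TZ_\ell\mathbf 1-\frac{f^Td_\ell}{D_\ell}\mathbf 1^TZ_\ell\tilde z+\sum_u\frac{f_uz_ud_\ell(u)^2}{D_\ell}.$$
Sum over $L_*$. The first term contributes at most $\mu k'^2s$, and the second is bounded by (iii). The third is bounded by (ii), since $|\alpha_\ell(g)|\le k'/(cn)$.

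For the last two terms, let $a_\ell=\sum_u|f_u|d_\ell(u)/D_\ell\le1$. By (iv), $\sum_{L_*}a_\ell\le Csk'/n$. Their total is at most
$$\sum_{\ell\in L_*}a_\ell(3\xi_\ell+d_{\max})\le4\eta\mu n^2\sum_{\ell\in L_*}a_\ell+3\sum_{\ell}(\xi_\ell-\eta\mu n^2)_+\le C\eta\mu nsk' .$$
In the last step we applied (ii) to $\{\ell:\xi_\ell>\eta\mu n^2\}$. This proves (8).

*Step 3: upper bound.* Every $u\in B\triangle B_*$ satisfies $\sigma_u(F_u-\theta)\le C\eta\mu ns$. Suppose that $k\ge\max\{1,ne^{-C_0\Lambda}\}$, since smaller $k$ satisfy the upper bound in (2). Applying (8) with $f=-g$ gives $\sum_{u\in B\triangle B_*}Y_u\le C_1\eta k$. Therefore
$$\eta k\le\Xi:=\sum_{u\in[n]}\big((C_1+1)\eta-Y_u\big)_+ .$$
The variable $\Xi$ does not depend on $(B,L)$, and Lemma 7 gives $\mathbb E\Xi\le ne^{-J+C\eta\Lambda}$. Markov's inequality proves the upper bound in (2). When $\Lambda/\log n\to\infty$ we have $ne^{-C_0\Lambda}<1$, so bounding $\mathbb P(\Xi\ge\eta)$ proves the first probability estimate.

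*Step 4: lower bound.* Let $\mathcal U=\{u:Y_u\le-C_2\eta\}$. Suppose an integer $k'$ satisfies
$$\max\{1,ne^{-C_0\Lambda}\}\le k'\le\min\{|\mathcal U|,\eta n\}.$$
We claim that $k\ge k'/2$. Otherwise $\mathcal U$ contains a set $S$ of $\lceil k'/2\rceil$ correctly classified vertices. These satisfy $\sigma_u(F_u-\theta)\ge-C\eta\mu ns$. Then (8), with $f_u=\sigma_u\mathbf 1\{u\in S\}$, gives $\sum_SY_u\ge-C\eta k'$. This is impossible if $C_2$ is large enough.

Lemma 7 gives $\mathbb E|\mathcal U|\ge ne^{-J-C\eta\Lambda}$. To bound the variance we use Hoeffding's decomposition: expand each indicator $\mathbf 1\{u\in\mathcal U\}$ in products of standardized edge variables. A nonconstant product occurs for at most two vertices $u$, because all its edges must contain $u$. By Cauchy–Schwarz,
$$\operatorname{Var}|\mathcal U|\le2\sum_u\operatorname{Var}\mathbf 1\{u\in\mathcal U\}\le2\,\mathbb E|\mathcal U|.$$

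The lower bound in (2) is trivial unless $ne^{-(1+\varepsilon)J}\ge1$. In that case Chebyshev's inequality shows that whp we may take $k'=\lceil2ne^{-(1+\varepsilon)J}\rceil$, which proves it.

For the second probability estimate take $k'=1$, and use $\mathbb P(\mathcal U\ne\emptyset)\ge\mathbb E|\mathcal U|/n$. The event of Lemma 8 fails with the smaller probability $O(e^{-2J})$. ∎

The next lemma controls all pairs at once, and is the source of the threshold.

**Lemma 11.** *(a) In the fixed-layer problem, it is likely that $G\le h+C\eta h_0$ for all pairs.*

*(b) In the joint problem, suppose that $\Theta\to\infty$ and that $X\le2\Theta$ whp. Then whp all pairs satisfy*
$$G\le\max\{h,\sqrt{2\chi X}\}+C\eta h_0 .$$

*Proof.* Work on the event of Lemma 8. Write
$$k=|B|,\qquad \kappa=k\sqrt\rho,\qquad m_0=\Theta/\rho=n\Lambda=s\Gamma .$$
Replacing $k$ by $\sqrt{k(k-1)}$ in the denominator of $h$ changes it by $O(h_0/n)$, which is negligible.

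Let $e_\ell$ be the number of edges of layer $\ell$ inside $B$, and put
$$U_\ell=\tilde z^T(A_\ell-\mathbb EA_\ell)\tilde z,\qquad U'_\ell=z^T(A_\ell-\mathbb EA_\ell)z,\qquad \Delta_\ell=\sum_{u\in B}d_\ell(u)^2/D_\ell .$$
Identity (4) gives
$$W_\ell=z^TM_\ell z+\tilde z^TZ_\ell\tilde z-(\mathbf 1^TZ_\ell\tilde z)^2/D_\ell+\Delta_\ell .$$
From this and the definition of $N_\ell$, we have the two bounds
$$W_\ell\le z^TM_\ell z+U_\ell-\sum_u\tilde z_u^2P_\ell(u,u)+\Delta_\ell,\qquad W_\ell\le2e_\ell\le\kappa^2+U'_\ell . \tag{9}$$
By (i), $\Delta_\ell\le\min\{d_{\max},kd_{\max}^2/D_\ell\}\le C\max\{1,\kappa\}$.

For an integer $j\ge1$, put $y=\sqrt{m_0/j}$ and $t=k\sqrt{\Theta j}=j\kappa y$. The entries of $\tilde z$ lie in $[-1,1]$, and $\|\tilde z\|^2\le Ck$. By Lemma 13, the sum of $U_\ell$, or of $U'_\ell$, over a given set of at most $j$ layers exceeds $\eta t$ with probability at most $e^{-E}$, where $E\gtrsim t\log(1+y/\kappa)$. Since $y/\kappa=\lambda\sqrt{s/j}\;n/k$, inequality (13) gives both
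$$E\gtrsim\min\{\sqrt{\Theta j},\Lambda\}\,k\log(1+n/k)\quad\text{and}\quad E\gtrsim jy\min\{1,\kappa\}\log(1+y). \tag{10}$$
The first bound will pay for the choice of $B$, since $\log\binom nk\le Ck\log(1+n/k)$. The second will pay for the choice of $L$.

*Part (a).* Take $j=s$. Then $t=kh_0$, $y=\sqrt\Gamma$, $\sqrt{\Theta s}\ge c\Lambda$ and $s\kappa=o(t)$.

For $\kappa\ge1$, (10) allows a union bound over $B$ and all $2^s$ layer sets, and the first bound in (9) gives the claim. For $\kappa<1$, a union bound over $B$ alone gives
$$\sum_{\ell\in L}W_\ell\le\sum_{\ell\le s}2e_\ell\le s\kappa^2+\eta t,$$
while $|\sum_Lz^TM_\ell z|\le s\kappa^2/c=o(t)$. The union bounds fail with probability $e^{-\Omega(\Lambda\log n)}$.

*Part (b).* Now take $j=|L|$, and note that $h_0=\sqrt\Theta$. The maximum $X$ is at least the average over vertex pairs, so whp $(m-s)p\le(1+o(1))X$. Hence $m\le Cm_0$. By passing to subsequences, we may assume that either $\rho\to0$ (the *sparse case*, where $\chi\to1$) or $\rho$ is bounded below (the *dense case*).

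*Step 1: few layers.* Suppose $j\le\delta\min\{m_0,k^2\Theta\}$, where $\delta$ is a small constant. Then $y\min\{1,\kappa\}\ge\delta^{-1/2}$, and $\log\binom mj\le j\log(Cy^2)$. For small enough $\delta=\delta(\eta)\le\eta^2$, (10) and a union bound show that whp all such pairs satisfy
$$\sum_{\ell\in L}U_\ell\le\eta t,\qquad \sum_{\ell\in L}U'_\ell\le\eta t. \tag{11}$$

*Step 2: small vertex sets.* Let $\kappa<\kappa_0$, where $\kappa_0$ is a sufficiently small constant. In the dense case we choose $\kappa_0$ so that there are no such sets.

In the sparse case, $\mathbb P(e_\ell\ge i)\le\kappa^{2i}/i!$, and so $\mathbb E\kappa^{-(e_\ell-1)_+}\le1+\kappa^3$. Since $m\kappa^3\le C\kappa_0k^2\Theta$, Markov's inequality gives
$$\mathbb P\Big(\sum_{\ell\le m}(e_\ell-1)_+>\eta\sqrt\delta\,k^2\Theta\Big)\le\exp\Big\{-\tfrac12\eta\sqrt\delta\,k^2\Theta\log(1/\kappa)\Big\}.$$
This exponent is $\gg k\log n$. That is clear if $k\ge\log n$ or $\Theta\ge\sqrt n$. Otherwise $\rho=\Theta/(n\Lambda)\le n^{-1/2}$, and so $\log(1/\kappa)\gtrsim\log n$. Thus whp the displayed event occurs for no small set.

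We now bound $G$ by $2\sum_Le_\ell/\sqrt{jk(k-1)}$. Removing layers with $e_\ell=0$ can only increase this bound, so we may assume that $1\le j\le\binom k2X$.

- If $j\le\delta k^2\Theta$, then $j\le\eta t$. So (9) and (11) give $G\le C\eta h_0$.
- If $j>\delta k^2\Theta$, then $\sum_Le_\ell\le j+\eta\sqrt\delta k^2\Theta\le j+\eta t$. This gives $G\le\sqrt{2X}+C\eta h_0$.

*Step 3: large vertex sets.* Let $\kappa\ge\kappa_0$, and choose a sufficiently small $\delta'\le\delta\kappa_0^2$. If $j\le\delta'm_0$, then $\sum_L\Delta_\ell\le Ct/(\kappa_0y)\le\eta t$. So (9) and (11) give $G\le h+C\eta h_0$.

It remains to treat $j>\delta'm_0$, for which $t\ge\sqrt{\delta'}\kappa m_0$. Since $s=o(m_0)$, the bound just proved shows that $L\cap[s]$ contributes at most $Ck\sqrt{\Theta s}=o(t)$ to $\sum_LW_\ell$.

For a noise layer, put $x=k/n$, so that $\tilde z=z-x\mathbf 1$ and $\|\tilde z\|^2=k(1-x)$. Define $V_\ell=U_\ell$ in the sparse case and $V_\ell=U_\ell+pkx$ in the dense case. We claim that whp, uniformly in $B$,
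$$\sum_{\ell>s}(W_\ell-V_\ell)_+=o(\kappa m_0).$$
In the sparse case, this follows from (9), (i) and
$$\sum_\ell\Delta_\ell\le\frac{Cd_{\max}\,knX}{\rho n^2}\le C\kappa m_0\frac{d_{\max}}{n\sqrt\rho}.$$
In the dense case, Hoeffding's inequality shows that whp all degrees in noise layers are $np+o(n)$. Then $\Delta_\ell=pk+o(k)$, and (9) gives $W_\ell\le V_\ell+o(k)$.

Next we claim that, uniformly in $B$,
$$\mathbb E(V_\ell)_+^2\le v:=(1+o(1))\,2p\chi\,k(k-1). \tag{12}$$
Put $q=1-p$, and note that $\operatorname{Var}U_\ell=2pq(\|\tilde z\|^4-\sum_u\tilde z_u^4)$. In the sparse case $k\to\infty$, and this variance already gives (12).

In the dense case it suffices to consider subsequences on which $p$ and $x$ converge and $k$ is either constant or divergent. Note that $pq\le\max\{2pq^2,p^2\}=2p\chi$.

- If $k$ is constant, then $V_\ell-2(e_\ell-\mathbb Ee_\ell)\to0$ in mean square. Lemma 14 bounds the limit of $\mathbb E(V_\ell)_+^2/(k(k-1))$ by $\max\{2pq^2,pq\}$.
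- If $k\to\infty$, Lindeberg's theorem shows that $V_\ell/k$ converges, with second moments, to $px+\sqrt{2pq}\,(1-x)\zeta$, where $\zeta$ is standard normal. The expected squared positive part of this variable is convex in $x$. It is therefore at most $\max\{pq,p^2\}$.

This proves (12).

For $\tau>0$ we have $V_\ell\le\tau+(V_\ell-\tau)_+$ and $\mathbb E(V_\ell-\tau)_+\le v/(4\tau)$. Take $\tau=\sqrt{(m-s)v/(4j)}$. The variables $(V_\ell-\tau)_+/\kappa$ are independent over $\ell$. They are uniformly subexponential, because $U_\ell/\kappa$ has variance at most $2$ and summands bounded by $2/\kappa_0$.

By Bernstein's inequality, their sum over the noise layers exceeds its mean by $\eta\sqrt{\delta'}m_0$ with probability $e^{-\Omega(m_0)}$. As $m_0=n\Lambda\gg n$, we may take a union bound over $B$ and $j$. Thus whp, for all remaining pairs,
$$\sum_{\ell\in L\setminus[s]}V_\ell\le\tau j+\frac{(m-s)v}{4\tau}+\eta t=\sqrt{j(m-s)v}+\eta t .$$
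Dividing by $\sqrt{jk(k-1)}$ gives $G\le\sqrt{2\chi X}+C\eta h_0$. ∎

### 4.3 Proof of Theorems 3 and 4

By dominance, a maximizer of $h$ is $o(1)$-close to a member of $\mathcal F$. That member has $h\ge h_*-o(h_0)$. By (6), it is therefore likely that $\max G\ge h_*-C\eta h_0>0$.

In the fixed-layer problem, Lemma 11(a) now shows that every maximizer of $G$ has $h\ge h_*-C\eta h_0$. Under the hypothesis of Theorem 4(a), we have $X\le2\Theta$ and $\sqrt{2\chi X}\le\sqrt{1-c}\,h_*$ whp, so Lemma 11(b) gives the same conclusion.

Since $\eta$ is arbitrary, dominance places every maximizer as close to a member of $\mathcal F$ as Lemma 10 requires. Maximizers are $0$-stationary, so that lemma proves Theorems 3 and 4(a). For the probability estimates in Theorem 3, decrease $c$ so that $m\le1/c$. The likely events then fail with probability $O(e^{-2J})$.

For Theorem 4(b), we first exhibit a pair with $G\ge(1-o(1))\sqrt{2\chi X}$ whp. We again pass to subsequences.

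- If $\rho\to0$, let $B=\{u,v\}$ attain $X$, and let $L$ be the layers containing that edge. On $L$ we have $W_\ell\ge2(1-d_{\max}^2/D_\ell)=2-o(1)$.
- If $\rho$ is bounded below and $p\le1/2$, use the same $B$ but keep only noise layers. This discards at most $s=o(\Theta)=o(X)$ layers. The others have $W_\ell=2(1-p)+o(1)$.
- If $p>1/2$, then $m\ge X\gtrsim\Theta\gg n$ and $s=o(m)$, so $X=(1+o(1))mp$. Take $B=[n]$ and all noise layers. Each has $W_\ell=\sum_ud_\ell(u)^2/D_\ell=(1+o(1))np$, so $G=(1+o(1))p\sqrt m$.

Thus $\max G\ge(\sqrt{1+c}-o(1))h_*$ whp.

On the other hand, suppose a pair has overlap at least $\varepsilon$ with a member of $\mathcal F$. Then $|B|\ge\varepsilon|B_*|$ and $\varepsilon|L_*|\le|L|\le|L_*|/\varepsilon$. By (6), whp all such pairs have $G\le h_*+o(h_0)$. None of them is a maximizer. ∎

### 4.4 Proof of Propositions 5 and 6

*Proposition 5.* Put $x_a=|B\cap C_a|/n$, $|x|=x_1+x_2$ and $y=\pi_2x_1-\pi_1x_2$. Then $h=nS(L)y^2/|x|$, where $S(L)=|L|^{-\beta}\sum_L\gamma_\ell$ and $\gamma_\ell=0$ for noise layers. If $y\ge0$, then
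$$y^2/|x|\le\pi_2y\le\pi_1\pi_2^2-c^2|B\triangle C_1|/n,$$
with equality at $B=C_1$. If $y\le0$, the same holds with the blocks exchanged.

Adding a layer of $[s]$ to a proper subset of $[s]$ increases $S$ by at least $c\mu s^{-\beta}$. Also $S(L)=S(L\cap[s])\,(|L\cap[s]|/|L|)^\beta$. Hence near-maximizers of $h$ are close to the stated pairs, and the formula for $H_*$ follows.

At $(C_1,[s])$ we have $t_u=n\pi_1\pi_2\varphi_u\sum_\ell\gamma_\ell$. This equals $2\theta\asymp\mu ns$ on $C_1$ and is negative on $C_2$. Together with $w_\ell=\gamma_\ell n^2\pi_1^2\pi_2^2$, this gives stability. The argument for $C_2$ is the same. ∎

*Proposition 6.* The matrices $\bar M_i=\Pi_i-\Pi_i\pi\pi^T\Pi_i/(\pi^T\Pi_i\pi)$ are positive semidefinite by Cauchy–Schwarz, and one of them is nonzero. Put $x_a=|B\cap C_a|/n$, $y_i=|L\cap L_i|/s$ and $y_0=|L\setminus[s]|/s$. Write $|x|$ and $|y|$ for coordinate sums. Uniformly over pairs,
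$$\frac h{\rho n\sqrt s}=\bar h(x,y)+o(1),\qquad \bar h=\frac{\sum_{i\ge1}y_i\,x^T\bar M_ix}{|x|\sqrt{|y|}} .$$
Consider the domain $0\le x_a\le\pi_a$, $0\le y_i\le\tau_i$, $y_0\ge0$, and set $\bar h=0$ when $x=0$ or $y=0$. Then $\bar h$ is continuous and tends to zero as $y_0\to\infty$. Its maximum $\bar h_*$ is positive and requires $y_0=0$.

A maximizer of $\bar h$ also maximizes
$$\psi=\sum_{i\ge1}y_i\,x^T\bar M_ix-\bar h_*|x|\sqrt{|y|}.$$
This function is strictly convex in each $y_i$. It is strictly convex in $x_a$ unless $\sum_iy_i\bar M_i(a,a)=0$. In that case semidefiniteness makes the whole row vanish, and $\psi$ is linear in $x_a$ with negative slope.

So each coordinate of a maximizer is an endpoint. The partial derivative is strictly positive at an upper endpoint and strictly negative at a lower one. These derivatives are the limits of
$$2(t_u-\theta)/(\rho ns)\qquad\text{and}\qquad\big(w_\ell-w/(2|L_*|)\big)/(\rho n^2).$$
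This proves stability, and compactness gives dominance.

For the overlapping example, put $\varphi_i=\mathbf 1_{B_i}-b\mathbf 1$, and let $a_i(x)$ be the limit of $(\varphi_i^Tz)^2/(n|B|b(1-b)^2)$. The proof of Proposition 5 gives $a_i\le1$, with equality only at $B_i$. Also $a_i\le|x|/b$.

The vectors $\mathbf 1,\varphi_1,\dots,\varphi_r$ are orthogonal in the limit, so Bessel's inequality gives $\sum_ia_i\le(1-|x|)/(1-b)$. Hence
$$\sum_ia_i^2\le\min\{1,|x|/b\}\,\frac{1-|x|}{1-b}\le1,$$
with equality only at one of the $B_i$. Writing $\bar\gamma_i=\lim\gamma_i/\rho$, Cauchy–Schwarz gives
$$\bar h\le b(1-b)^2\Big(\sum_iy_i\bar\gamma_i^2a_i^2\Big)^{1/2}\le b(1-b)^2\max_i\sqrt{\tau_i}\,\bar\gamma_i .$$
Equality holds exactly at the stated pairs. ∎

## 5. The Extraction Procedure

The algorithm of Wilson et al. starts from the neighborhood of one vertex in one layer. It alternates two searches until neither improves $H$.

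- The *layer search* sorts the layers by decreasing $Q_\ell(B)$ and takes the shortest initial segment that is not improved by adding the next layer. It accepts this segment if the score increases.
- The *vertex search* repeatedly makes the best single addition or deletion.

**Theorem 12.** *Consider the two-block model with fixed $s$, $\Pi_1,\dots,\Pi_s$ and $p$, with positive limiting block proportions, and with polynomially many noise layers. Suppose that in the limit $\min_{\ell\le s}\gamma_\ell>\frac12\max_{\ell\le s}\gamma_\ell>0$.*

*Start from the neighborhood of $u\in C_a$ in a layer $\ell\le s$ with $\Pi_\ell(a,a)>\Pi_\ell(1,2)$. Whp the algorithm returns exactly $(C_a,[s])$ after $O(n)$ vertex moves.*

Since $\det\Pi_\ell>0$, every informative layer has a block that satisfies the condition on the seed.

*Proof.* Take $a=1$; we do not use the ordering of $\pi_1$ and $\pi_2$. Put $y=\varphi^Tz/n$ and $\gamma=\sum_\ell\gamma_\ell$. By (6), whp $W_\ell(B)=\gamma_\ell n^2y^2+o(n^2)$ for all $B$ and $\ell$. The seed has
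$$y=\pi_1\pi_2\big(\Pi_\ell(1,1)-\Pi_\ell(1,2)\big)+o(1)>0,$$
so it satisfies $G(B,[s])\ge\delta n$ for some constant $\delta>0$.

Since $W_\ell(B)\le|B|^2$, every set with $G(B,[s])\ge\delta n$ has $|B|\gtrsim n$, and hence $|y|\gtrsim1$. At such a set, the layer search returns $[s]$ and the layer inequalities of Definition 9 hold. All informative $Q_\ell$ are positive at the set and at its neighbors, so a vertex move increases $G$. By induction, every visited set has $G\ge\delta n$. A move changes $y$ by at most $1/n$, so $y$ stays positive.

Suppose a visited pair is $\eta$-stationary for a small $\eta$. The population value of $F_v$ is $\gamma ny\varphi_v$. This equals $\gamma ny\pi_2$ on $C_1$ and $-\gamma ny\pi_1$ on $C_2$. The threshold $W/(2|B|)$ lies in $[0,\gamma ny\pi_2/2+o(n)]$. So each $v\in B\triangle C_1$ has $|F_v-\gamma ny\varphi_v|\gtrsim n$. By (6) these deviations sum to $o(n^2)$, and therefore $|B\triangle C_1|=o(n)$. Lemma 10, with $J\asymp n$, now gives $B=C_1$.

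At any other visited set, some vertex violates Definition 9. Flipping it raises $G$ by at least $2\eta\mu\sqrt s$, which is a positive constant. Since $G(B,[s])=O(n)$, there are $O(n)$ moves, and the run can stop only at $C_1$. ∎

## 6. Discussion

The global optimizer fails when a vertex set can collect more score from noise, by choosing its layers, than the planted set earns from signal. The greedy algorithm avoids this in the setting of Theorem 12 because it keeps the first layer set at which the score stops increasing.

We have not treated the critical windows $m\sim m_c$ and $J\sim\log n$, layers with $\Gamma=O(\log n)$, or layers whose densities have different orders. It also remains open whether neighborhood seeds suffice in sparse networks.

## Appendix A. Proofs of Lemmas from Section 4

### A.1 Proof of Lemma 7

We use Cramér's change of measure. Let $K(\tau)=\log\mathbb E\exp\{-\tau\sigma_u(T_u-\theta)\}$. Since $\lambda n\ge\sqrt\Gamma\to\infty$,
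$$\mathbb ET_u=t_u+O(\rho s)=t_u+o(\mu ns).$$
Stability therefore gives $-K'(0)\asymp\mu ns$. The weights in $T_u$ are $1-\alpha_\ell(z_*)$ and $-\alpha_\ell(z_*)$, and both have absolute value in $[c^{3/2},1]$. By (A1), $K''\asymp\rho ns$ on every bounded interval.

We claim that $K'(\tau_0)>0$ for a large constant $\tau_0$.

- If $u\in B_*$, tilting by $\tau_0$ makes the probabilities of edges to $B_*$ an arbitrarily small multiple of $\rho$, and increases the others. The tilted mean of $T_u$ is then negative, and so it is less than $\theta$.
- If $u\notin B_*$, tilting makes the probabilities of edges to $B_*$ at least $(1-c)\rho$, and makes the others a small multiple of $\rho$. The tilted mean is then at least $\frac34\bar t$, where $\bar t=(1-c)\rho|B_*|\sum_{L_*}(1-\alpha_\ell(z_*))$. Every $t_v$ is at most $\bar t$, and $\theta$ is half the average of $t_v$ over $B_*$. So the tilted mean exceeds $\theta$.

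It follows that $K$ is minimized at some $\tau_u\asymp\lambda$, and that $J_u=-K(\tau_u)\asymp\Lambda$. The first inequality of the lemma follows from $x_+\le e^{ax}$, with $a=\tau_u\mu ns\asymp\Lambda$.

For the second, choose $\tau'$ with $K'(\tau')=2\eta\mu ns$, so that $\tau'\le C\lambda$. Under this tilt, $Y_u$ has mean $-2\eta$ and variance $O(1/\Lambda)$. It therefore lies in $[-3\eta,-\eta]$ with tilted probability at least $1/2$. Thus
$$\mathbb P(Y_u\le-\eta)\ge\tfrac12\exp\{K(\tau')-3\eta\tau'\mu ns\}\ge e^{-J_u-C\eta\Lambda}.\qquad∎$$

### A.2 Proof of Lemma 8

(i) With $r=C(1+n\rho^{3/4})$, Chernoff's bound gives
$$\mathbb P(d_{\max}\ge r)\le mn(en\rho/r)^r\le mn\,e^{-r}\rho^{r/4}.$$
If $\rho\le1/n$, this is at most $mn^{1-C/4}$. Otherwise $r\ge Cn^{1/4}$. When $m\le1/c$, we also have $r\ge Cn\rho\ge Cc^3\Lambda$. So the bound on $d_{\max}$ is likely for large $C$. Finally, $r/(\mu n^2)\le C(\Gamma^{-1}+\Gamma^{-1/2})$.

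(ii) Replacing $Z_\ell$ by $A_\ell-\mathbb EA_\ell$ changes each form by at most $\rho n=o(\mu n^2)$. For $a,b\in\{z_*,\mathbf 1\}$, Lemma 13 bounds all the centered forms by $\eta\mu n^2/4$, with failure probability $me^{-\Omega(\Gamma)}$. This event is likely, since $\Gamma\asymp n\Lambda$ when $m$ is bounded. This settles $k=0$.

For $k\ge1$, fix $f$, $g$ and $R$. In each layer of $R$, fix a sign and a form involving $f$ or $g$. Apply Lemma 13 with $V=\rho nk|R|$ and $t=\eta\mu n(n|R|+sk)/2$. By (13), the exponent is
$$\gtrsim(\Gamma|R|+\Lambda k)\log(1+n/k).$$
For given $k$ and $|R|$ there are at most $(2en/k)^{2k}(32m)^{|R|}$ choices. By (A2), the total failure probability is $e^{-\Omega(\Lambda\log n)}$.

(iii) The diagonal contributes at most $\rho ks=o(\mu nsk)$. Lemma 13 with $V=\rho k^2s$ gives an exponent $\gtrsim\Lambda k\log(1+n/k)$, and the same union bound applies.

(iv) The mean is at most $V=\rho nsk$. Lemma 13 with $t=C_1V$ and $C_1\ge1$ gives an exponent of at least $C_1c^2\Lambda k/6$. In the stated range of $k$, we have $\log|\mathcal V_k|\le k(2+C_0\Lambda)$. A large $C_1$ completes the proof. ∎

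## Appendix B. Technical Results

By concavity, for $a,b\ge0$,
$$\log(1+ab)\ge\min\{1,a\}\log(1+b). \tag{13}$$

**Lemma 13.** *Let $a_\ell,b_\ell\in[-1,1]^n$ be deterministic, and let $V\ge\rho\sum_\ell\|a_\ell\|^2\|b_\ell\|^2$. For $t>0$,*
$$\mathbb P\Big(\sum_\ell a_\ell^T(A_\ell-\mathbb EA_\ell)b_\ell\ge t\Big)\le\exp\Big\{-\frac t4\log\Big(1+\frac tV\Big)\Big\}.$$

*Proof.* Bennett's (1962) inequality concerns sums of independent centered variables bounded by $r$, with total variance at most $v$. It bounds the upper tail at $t$ by $\exp\{-(v/r^2)\phi(rt/v)\}$, where
$$\phi(x)=(1+x)\log(1+x)-x\ge\tfrac x2\log(1+x).$$
Apply this to the edge variables, with $r=2$ and $v=2V$. ∎

**Lemma 14.** *Let $Y$ be binomial with parameters $N\ge1$ and $p\in(0,1)$, and let $q=1-p$. Then*
$$\mathbb E(Y-Np)_+^2\le\max\{q,1/2\}\,Npq .$$

*Proof.* Let $Y'\sim\mathrm{Bin}(N-1,p)$, and let $U$ be an independent uniform variable on $[0,1]$. We use the elementary identity
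$$\mathbb E[(Y-Np)f(Y)]=Npq\,\mathbb E[f(Y'+1)-f(Y')],$$
which is the binomial case of zero biasing (Goldstein and Reinert, 1997). It gives
$$\mathbb E(Y-Np)_+^2=Npq\,(1-\Phi(p)),\qquad \Phi(p)=\mathbb P(Y'+U\le Np).$$
We must show that $\Phi(p)\ge\min\{p,1/2\}$.

Write $Np=i+\delta$ with $i$ an integer and $0\le\delta<1$, and put $b_i=\mathbb P(Y'=i)$. Then $\Phi=\mathbb P(Y'\le i-1)+\delta b_i$. This function is continuous, and
$$\Phi'(p)=b_i\Big(-\frac ip+N+\frac{\delta(p-\delta)}{pq}\Big)=\frac{b_i\,\delta(1-\delta)}{pq}\ge0 .$$
By symmetry $\Phi(1/2)=1/2$, which settles $p\ge1/2$. Three cases remain.

- If $p\le1/N$, then $\Phi=Npq^{N-1}\ge p$, by Bernoulli's inequality.
- If $1/N\le p\le1/e$, then $\Phi(p)\ge\Phi(1/N)=(1-1/N)^{N-1}\ge1/e\ge p$.
- If $N\ge2$ and $1/e\le p\le1/2$, then $b_i\le q$, so $\Phi'\le1/(4p)<1$ on this interval. Integrating back from $1/2$ gives $\Phi(p)\ge p$. ∎
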